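# On the Local Maxima of the Modified Likelihood for Density Estimation

Claude

*Autonomous unpublished manuscript*

## Summary

The modified (leave-one-out) likelihood of a kernel density estimator is usually maximized by local search, but its consistency theory concerns the global maximizer. This gap is closed here for the Linnik kernels of index $1<\alpha<2$. For every density on $\mathbb R^d$, almost surely, all stationary points of the criterion give $L^1$-consistent estimators, even when the search runs over all positive definite bandwidth matrices. For the double exponential kernel on the line, every stationary point, for every nonconstant data set, is less than $2n^{-1/5}$ times the sample range. For that kernel and a class of smooth densities on an interval, which may vanish to infinite order at its ends, all stationary points are asymptotic to one explicit multiple of $n^{-1/5}$. Examples show that several standard kernels have inconsistent local maxima.

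## 1. Introduction

Suppose $X_1,\dots,X_n$ are independent, with distribution $F$ and density $f$ on $\mathbb R^d$. A kernel $K$ and a symmetric positive definite bandwidth matrix $\Lambda$ determine the estimator

$$f_\Lambda(x)=n^{-1}\sum_{i=1}^nK_\Lambda(x-X_i),\qquad K_\Lambda(x)=\frac{K(\Lambda^{-1}x)}{\det\Lambda}.\tag{1.1}$$

When $\Lambda=\lambda I$, it is replaced by $\lambda$ in the notation. Habbema, Hermans and van den Broek (1974) and Duin (1976) proposed to choose the bandwidth by maximizing

$$\hat R^{CV}(\Lambda)=n^{-1}\sum_{i=1}^n\log\Big\{(n-1)^{-1}\sum_{j\ne i}K_\Lambda(X_i-X_j)\Big\}.\tag{1.2}$$

Wong (1983) showed that, for fixed $\lambda$ and under regularity conditions, (1.2) converges to

$$R(\lambda)=\int\log(f*K_\lambda)\,dF.\tag{1.3}$$

Marron and Taylor (1984) objected that such a limit says little about maximizers. They gave an example in which the maximizer is far larger than the optimal order $n^{-1/5}$. They also proved a version of Wong's result that is uniform over a range of bandwidths, for densities bounded away from zero on an interval.

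Much is known about the global maximizer. For compactly supported kernels it is consistent when $f$ is bounded with compact support (Chow, Geman and Wu, 1983), and it can fail otherwise (Schuster and Gregory, 1981). Broniatowski, Deheuvels and Devroye (1989) showed that its consistency is governed by the stability of the sample extremes. Hall (1987) obtained asymptotic optimality for specific tail behavior and suitably thick-tailed kernels, and van Es (1991) studied the effect of discontinuities. Marron (1985) and van der Laan, Dudoit and Keles (2004) proved optimality for altered criteria.

These results do not cover the bandwidth that is usually computed. The criterion is not concave, and a full matrix has $d(d+1)/2$ parameters. One therefore uses gradient ascent or a fixed point iteration, such as that of Leiva-Murillo and Artés-Rodríguez (2012), and obtains only a stationary point. Multiple local optima are a known defect of cross-validation; see Hall and Marron (1991) for least squares bandwidth selection and Stephenson et al. (2021) for ridge regression.

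Section 2 shows that, for standard kernels, a local maximum of (1.2) can remain inconsistent however large the sample is. Section 3 gives two positive answers.

First, for the Linnik kernels, all stationary points are consistent. No condition is placed on $f$, and none on the size, shape or orientation of $\Lambda$.

Second, for the double exponential kernel on the line, no stationary point exceeds $2n^{-1/5}$ times the sample range. For a class of smooth densities on an interval, all of them attain the usual optimal rate. This class includes densities with the flat edge that drives the example of Marron and Taylor.

## 2. Counterexamples

In this section $\Lambda=\lambda I$, the kernel is a bounded continuous density with $K(0)>0$, and $f$ has compact support. Write $\varphi$ and $\hat K$ for the characteristic functions of $f$ and $K$. Suppose that

$$R(\lambda')<R(\lambda'')\quad\text{for some }0<\lambda'<\lambda''.\tag{2.1}$$

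For fixed $\lambda$, almost surely $f_\lambda\to f*K_\lambda$ uniformly on the support of $f$, where the limit is bounded away from zero. Hence $\hat R^{CV}(\lambda)\to R(\lambda)$. The function $\exp\hat R^{CV}$ is continuous and vanishes at infinity. So for large $n$ its maximum over $[\lambda',\infty)$ is attained at a local maximizer $\hat\lambda>\lambda'$. For any $\xi\ne0$ with $\varphi(\xi)\ne0$,

$$\liminf\int|f_{\hat\lambda}-f|\ \ge\ |\varphi(\xi)|\Big(1-\sup_{\lambda\ge\lambda'}|\hat K(\lambda\xi)|\Big)>0\qquad\text{a.s.}$$

Thus (2.1) produces an inconsistent local maximum.

**Example 1.** Let $d=1$, and let $K$ be symmetric and compactly supported, with $\hat K(\lambda')<\hat K(\lambda'')$ for some $0<\lambda'<\lambda''$. The triangular, Epanechnikov, biweight and triweight kernels qualify. Take $f(x)=(1+\frac12\cos x)/(2\pi N)$ on $[0,2\pi N]$. As the integer $N$ grows,

$$R(\lambda)+\log(2\pi N)\to\frac1{2\pi}\int_0^{2\pi}\big(1+\tfrac12\cos x\big)\log\big(1+\tfrac12\hat K(\lambda)\cos x\big)\,dx.$$

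The limit is strictly concave in $\hat K(\lambda)$, with its maximum at 1. So (2.1) holds for large $N$. It still holds if a small Cauchy component is mixed into $K$, so heavy tails alone are no remedy.

**Example 2.** Let $K$ be a positive kernel on the line, such as the normal, and use its $d$-fold product. Let $g_1$ be $K$ conditioned on a long interval, and let $g_0$ be uniform on a short interval around 0. The Kullback–Leibler divergence of $g_1$ from $g_0*K$ can be made arbitrarily small. By Pinsker's inequality, its divergences from $g_0*K_{1/2}$ and $g_1*K_{1/2}$ stay away from zero. Put $f=\varepsilon g_0^{\otimes d}+(1-\varepsilon)g_1^{\otimes d}$. By the law of large numbers, as $d\to\infty$,

$$R(\lambda)/d\to\varepsilon\max_j\int g_0\log(g_j*K_\lambda)+(1-\varepsilon)\max_j\int g_1\log(g_j*K_\lambda).$$

So $R(1/2)<R(1)$ for small $\varepsilon$ and all large $d$.

## 3. Positive Results

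For $1<\alpha\le2$, let $p_t$ be the density with characteristic function $\exp(-t|\xi|^\alpha)$. From now on

$$K=\int_0^\infty e^{-t}p_t\,dt,\qquad\hat K(\xi)=\frac1{1+|\xi|^\alpha}.\tag{3.1}$$

For $\alpha<2$ this is the Linnik kernel. It is radially decreasing, with tails of order $|x|^{-d-\alpha}$. It is bounded if $d=1$, and has an integrable pole at the origin if $d\ge2$. For $d=1$ and $\alpha=2$ it is the double exponential kernel $\frac12e^{-|x|}$.

Write $K(x)=k(|x|)$ and $\kappa(r)=-rk'(r)/k(r)$. Put $z_{ij}=\Lambda^{-1}(X_j-X_i)$ and $w_{ij}=K(z_{ij})/\sum_{l\ne i}K(z_{il})$, and define

$$G(\Lambda)=n^{-1}\sum_i\sum_{j\ne i}w_{ij}\,\kappa(|z_{ij}|)\frac{z_{ij}z_{ij}^T}{|z_{ij}|^2}-I.\tag{3.2}$$

This is the gradient of the criterion: for symmetric $A$, the derivative of $\hat R^{CV}((\Lambda e^{2tA}\Lambda)^{1/2})$ at $t=0$ is $\operatorname{tr}(AG)$.

Fix one of three families of bandwidths: scalar, diagonal or unrestricted. Define the slope at $\Lambda$ to be $|\operatorname{tr}G|$, $\max_l|G_{ll}|$ or $\|G\|$, respectively. Let $\mathcal S_n(\varepsilon)$ consist of the members of the family with slope at most $\varepsilon$. Thus $\mathcal S_n(0)$ is the set of all stationary points.

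**Theorem 1:** *Let $1<\alpha<2$, let $f$ be any density on $\mathbb R^d$, and let $0\le\varepsilon_n\to0$. For each of the three families, almost surely, $\mathcal S_n(0)$ is nonempty for all large $n$, and*

$$\sup_{\mathcal S_n(\varepsilon_n)}\|\Lambda\|\to0,\qquad\inf_{\mathcal S_n(\varepsilon_n)}n\det\Lambda\to\infty,\qquad\sup_{\mathcal S_n(\varepsilon_n)}\int|f_\Lambda-f|\to0.$$

So any search that stops at slope at most $\varepsilon_n$ is universally consistent, whatever its starting value. In particular this holds for every fixed point of the iteration $\Lambda^2\mapsto\Lambda(I+G)\Lambda$.

The next result involves no probability model. It is a counterpart, for cross-validation, of the maximal smoothing bounds of Terrell (1990).

**Theorem 2:** *Let $K(x)=\frac12e^{-|x|}$. For any $n\ge2$ real numbers with range $L>0$, the derivative of $\hat R^{CV}$ is negative at every $\lambda\ge2Ln^{-1/5}$.*

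**Theorem 3:** *Let $K(x)=\frac12e^{-|x|}$. Suppose $f$ is twice continuously differentiable on $\mathbb R$, positive on a bounded interval $(a,b)$ and zero elsewhere. Suppose also that $f^{1/4}$ is Lipschitz and that $|f''|\le A\sqrt f$ for some $A$. Put $\Theta=\int_a^b(f'')^2/f$. Then $\mathcal S_n(0)$ is almost surely nonempty for $n\ge2$, and*

$$\sup_{\lambda\in\mathcal S_n(0)}\Big|n\lambda^5-\frac{b-a}{16\,\Theta}\Big|\to0,\qquad\sup_{\lambda\in\mathcal S_n(0)}\int|f_\lambda-f|=O(n^{-2/5})\qquad\text{a.s.}$$

This bandwidth minimizes the usual formal expansion $(b-a)/(8n\lambda)+\lambda^4\Theta/2$ of the Kullback–Leibler loss. The assumptions hold for $f\propto\exp\{-1/x-1/(1-x)\}$ on $(0,1)$, which is flat at both ends.

The theorems do not assert that the stationary point is unique. Whether the normal kernel can have inconsistent local maxima on the line, for a compactly supported density, is left open.

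The special form (3.1) enters through the following inequality.

**Lemma 1:** *Let $K$ be given by (3.1). Suppose that $F$ has a density, or that $d=1$, $\alpha=2$ and $F$ is an empirical distribution. Put $u=F*K_\Lambda$ and $v=u*K_\Lambda$. Then*

$$\int\frac vu\,dF\le1-J,\qquad J=\int(v-u)\log\frac vu.\tag{3.3}$$

Since $\lambda\,\partial_\lambda\log(f*K_\lambda)=\alpha(v/u-1)$, the lemma rules out (2.1). However, it concerns only the limit criterion, and only one direction in the space of matrices.

The proof of Theorem 1 has two further parts. When the kernel window holds a bounded number of observations, widening its narrowest axis raises the criterion. Also, $G$ is close to its mean uniformly over all matrices, however large or eccentric. The details are in the appendix.

## Appendix: Proof of Theorems

The letters $c$ and $C$ denote positive constants that may change from line to line. McDiarmid's (1989) inequality is used repeatedly. It says that if changing one of $n$ independent arguments changes a function by at most $h$, then a deviation $t$ from its mean has probability at most $2\exp(-2t^2/nh^2)$.

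### Proof of Lemma 1

A linear change of variable reduces the claim to $\Lambda=I$. Suppose first that $F$ has density $f$ and that $g=v/u$ is bounded away from 0 and $\infty$. By (3.1), $u-e^{-s}p_s*u=\int_0^se^{-t}p_t*f\,dt$, and the same identity holds with $(v,u)$ in place of $(u,f)$. Hence, in $L^1$ as $s\downarrow0$,

$$(p_s*u-u)/s\to u-f,\qquad(p_s*v-v)/s\to v-u.$$

The next step is in the style of Donsker and Varadhan (1975). Since $z\ge1+\log z$,

$$\int g\,(p_s*u)=\iint p_s(x-y)\,v(y)\frac{g(x)}{g(y)}\,dx\,dy\ \ge\ 1+\int(p_s*v-v)\log g.$$

Subtracting $\int gu=1$, dividing by $s$ and letting $s\to0$ gives (3.3).

In general, let $q(x)=c(1+|x|)^{-d-1}$ be a density, and replace $F$ by $F*q_\varepsilon$. As $K\le Cq$ outside the unit ball, $K*q_\varepsilon$ lies between constant multiples of $q_\varepsilon$. So the case just treated applies.

Now let $\varepsilon\to0$. If $F$ has a density, the three smoothed densities converge almost everywhere along a subsequence, and Fatou's lemma gives (3.3). In the empirical case $u$ and $v$ are positive and are approached uniformly, while $F*q_\varepsilon\to F$ weakly, and the same conclusion follows. ∎

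Pinsker's inequality gives $J\ge(\int|u-v|)^2$. So, if $\varphi$ is the characteristic function of $F$, then for every $\xi$,

$$J\ge|\varphi(\xi)|^2\frac{s^2}{(1+s)^4},\qquad s=|\Lambda\xi|^\alpha.\tag{A.1}$$

### Lemmas for Theorem 1

Let $1<\alpha<2$. The density $p_1$ is positive, continuous and radially decreasing, and $|x|^{d+\alpha}p_1(x)$ has a finite positive limit at infinity (Blumenthal and Getoor, 1960). Scaling and the semigroup property give

$$K_\lambda=\lambda^{-\alpha}\int e^{-t\lambda^{-\alpha}}p_t\,dt,\qquad K*K=\int te^{-t}p_t\,dt.$$

Put $\rho(|x|)=K*K(x)/K(x)$. Differentiation at $\lambda=1$ yields

$$\kappa-d=\alpha(\rho-1).\tag{A.2}$$

To find the behavior of $K$ and $K*K$ at $r=|x|\to\infty$ and $r\to0$, apply dominated convergence to these integrals. For $r\to0$ and $d\ge2$, first substitute $t=sr^\alpha$. With $\nu=\max(d-\alpha,0)$, the result is

$$k(r)=m(r)\min(r^{-\nu},r^{-d-\alpha}),\tag{A.3}$$

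where $m$, $\rho$ and $\kappa$ extend to finite continuous functions on $[0,\infty]$, and $m>0$ there. Moreover $\rho(0)=0$ if $d\ge2$.

For a unit vector $e$, put $\beta(z)=\kappa(|z|)(e^Tz)^2/|z|^2$. This function is nonnegative and bounded, and

$$e^TGe=n^{-1}\sum_{i}\sum_{j\ne i}w_{ij}\beta(z_{ij})-1.$$

The first lemma is related to the covering lemma of Stone (1977).

**Lemma 2:** *Let $U$ be $n^{-1}\sum_{i,j}w_{ij}^2$, or $n^{-1}\sum_{i,j}w_{ij}\chi(z_{ij})$ with $|\chi|\le1$. Put $\omega(t)=t(1+\log(1/t))$. If two samples of distinct points differ in $tn$ places, their values of $U$ differ by at most $C\omega(t)$. The expectations of $U$ under densities $f$ and $g$ differ by at most $C\omega(\frac12\int|f-g|)$. Here $C$ depends only on $d$.*

*Proof.* Let $B$ be the set of changed indices. For $i\notin B$, put $W_i=\sum_{j\in B}w_{ij}$. The ratios among the other weights are the same in both samples. So it is enough to bound $n^{-1}\sum_{i\notin B}W_i$ by $C\omega(t)$ in each sample.

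Work in the coordinates $\Lambda^{-1}X_i$, and suppose $W_i>s$. As $k$ is decreasing, there is a closed ball centered at the $i$th point in which more than a fraction $s$ of the other points belong to $B$. Counting the center too, the fraction exceeds $s/2$.

By the Besicovitch covering theorem (Mattila, 1995, Theorem 2.7), a subfamily of these balls covers all their centers with overlap bounded in terms of $d$. Hence $\#\{i\notin B:W_i>s\}\le\min(n,C|B|/s)$. Integrating over $0<s<1$ proves the first claim. The second follows by maximal coupling and the concavity of $\omega$. ∎

**Lemma 3:** *For every density, $\sup_\Lambda\|G(\Lambda)-EG(\Lambda)\|\to0$ a.s.*

*Proof.* By Lemma 2, one observation changes the supremum by at most $C\log n/n$. By McDiarmid's inequality, it suffices to show that its expectation tends to zero.

Take an independent second sample, and exchange the $i$th points of the two samples with probability $\frac12$, independently for each $i$. Let $Z(\Lambda,e)$ be the difference between the two resulting values of $e^TGe$. The expectation in question is at most $E\sup|Z|$. Given the $2n$ points, each $Z(\Lambda,e)$ has mean zero. By Lemma 2 it is subgaussian with variance factor $C\log^2n/n$.

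Fix $\theta>0$ and a large constant $A$. Let $x,x'$ run over the nonzero differences of the $2n$ points, and put $r=|\Lambda^{-1}x|$ and $r'=|\Lambda^{-1}x'|$. Classify the pairs $(\Lambda,e)$ by comparing each of

$$r,\qquad r/r',\qquad|e^T\Lambda^{-1}x|/r$$

with each number $\exp(j\theta)$, where $j$ is an integer and $|j\theta|\le A\log n$. Each comparison is the sign of an affine function of $(\Lambda^{-2},\Lambda^{-1}ee^T\Lambda^{-1})$. There are $O(n^4\log n)$ such functions on a space of fixed dimension. So there are at most $n^C$ classes.

Within a class, $\beta(\Lambda^{-1}x)$ varies by at most $\eta$, where $\eta\to0$ as $n\to\infty$ and then $\theta\to0$. By (A.3), each ratio $k(r)/k(r')$ varies by a factor of at most $1+\eta$, or stays above $n^2$, or stays below $n^{-2}$. To see this, use $r/r'$ when $r$ and $r'$ are on the same side of 1, and use $r$ and $r'$ separately otherwise.

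Now compare each weight with that of the nearest neighbor. It follows that $e^TGe$, computed from any $n$ of the points, varies within a class by at most $C(\eta+1/n)$. Choosing one pair from each class gives

$$E\sup|Z|\le C(\eta+1/n)+Cn^{-1/2}\log^{3/2}n.$$

Let $n\to\infty$ and then $\theta\to0$. ∎

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Lambda$, let $X$ have density $f$, and put

$$F_x(r)=F\{y:|\Lambda^{-1}(y-x)|\le r\},\qquad V(r)=\prod_l\min(r\lambda_l,1).$$

Part (a) of the next lemma is a form of a bound of Devroye and Wagner (1980).

**Lemma 4:** *(a) For $L\ge1$ and any finite measure $\mu$,*

$$E\big[\mu\{y:|\Lambda^{-1}(y-X)|\le Lr\}/F_X(r)\big]\le CL^d\mu(\mathbb R^d).$$

*(b) The ratio $F_X(r)/V(r)$ and its reciprocal are bounded in probability, uniformly in $\Lambda$ and $r$.*

*Proof.* Measure diameters in the norm $|\Lambda^{-1}\cdot|$. On a set of diameter at most $r$, the integral of $1/F_x(r)$ against $F$ is at most 1. A ball of radius $Lr$ in this norm is covered by $CL^d$ such sets. Fubini's theorem gives (a).

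A fixed Euclidean ball is covered by $C/V(r)$ such sets. So the integral of $V(r)/F_x(r)$ against $F$ over that ball is bounded, which handles the reciprocal in (b).

Finally, write $f=f_1+f_2$ with nonnegative terms, where $f_1$ is bounded with bounded support and $\int f_2\le\varepsilon$. The contribution of $f_1$ to $F_x(r)$ is at most $C_\varepsilon V(r)$. By (a), that of $f_2$ exceeds $F_X(r)/2$ with probability at most $C\varepsilon$. ∎

In the next two lemmas, $\Lambda$ is nonrandom and depends on $n$, which tends to infinity along any subsequence. Write the sample as $X,Y_1,\dots,Y_{n-1}$. Put $z_j=\Lambda^{-1}(Y_j-X)$ and $w_j=K(z_j)/\sum_lK(z_l)$.

**Lemma 5:** *If $nV(1)$ is bounded and $e$ is a unit eigenvector for $\lambda_1$, then $\liminf E\,e^TGe>0$.*

*Proof.* Suppose $nV(1)\le M$. Then $\lambda_1\to0$. It will be shown that

$$\liminf E\sum w_j^2>0,\tag{A.4}$$

$$\liminf E\Big\{\sum w_j\beta(z_j)-1-\tfrac12\sum w_j^2\Big\}\ge0.\tag{A.5}$$

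For (A.4), choose $r\ge1$ with $nV(r)=M$. By Lemma 4 and (A.3), there is a $c>0$ such that, with probability at least $\frac12$,

$$c\le nF_X(r)\le1/c,\qquad\sum_{l\ge0}k(2^lr)F_X(2^{l+1}r)\le k(r)F_X(r)/c.$$

Given such an $X$, the probability that exactly one $j$ has $|z_j|\le r$ is bounded away from zero. Given that event too, the other values $K(z_l)$ have expected sum at most $2k(r)/c^2$. So with conditional probability at least $\frac12$, one weight is at least $(1+4/c^2)^{-1}$. This proves (A.4).

By Lemma 2, it is enough to prove (A.5) for an $L^1$-dense class of densities. Let $f$ be positive, continuously differentiable, and a multiple of $|y|^{-d-1}$ outside a ball. Then $|\nabla\log f(y)|\le C/(1+|y|)$.

Fix $X=x$ and all the $Y_l$ with $l\ne j$, and regard $w=w_j$ as a function of $y=Y_j$. Put $y_1=e^T(y-x)$, and let $\partial$ denote differentiation in the direction $e$. Let $\Phi=\min\{-\log(1-w),2\}$. Direct calculation gives

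$$-y_1\partial\Phi\le w\beta(z_j),\qquad w+\tfrac12w^2\le\Phi\le3w.$$

Integrate by parts along the lines parallel to $e$ that miss $x$. The boundary terms vanish, so

$$\int w\beta f\ge\int\Phi\,(1+y_1\partial\log f)f\ge\int\big(w+\tfrac12w^2-3w|y_1\partial\log f|\big)f.$$

Here $|y_1\partial\log f|\le C\min(|y_1|,1+|x|)$. Sum over $j$. By Fatou's lemma in $x$, (A.5) follows once it is shown that, for fixed $x$ and $\eta>0$, the total weight on $\{|y_1|>\eta\}$ tends to zero in probability.

Points of that set have $|z_j|>\eta/\lambda_1$. On the other hand, for $0<\theta<1$ and with probability tending to one, at least $c_xn\theta^d$ points lie within Euclidean distance $\theta$ of $x$. These have $|z_j|\le\theta/\lambda_1$. The weight in question is then at most

$$\frac{k(\eta/\lambda_1)}{c_x\theta^d\,k(\theta/\lambda_1)}\to\frac{\theta^\alpha}{c_x\eta^{d+\alpha}}.$$

Since $\theta$ is arbitrary, (A.5) follows. ∎

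**Lemma 6:** *If $nV(1)\to\infty$ and $\lambda_d\ge\delta>0$, then $\limsup E\operatorname{tr}G<0$.*

*Proof.* By (A.2), $E\operatorname{tr}G=\alpha(E\sum w_j\rho(|z_j|)-1)$. Choose $\eta_0>0$ such that $|\varphi(\xi)|\ge\frac34$ for $|\xi|\le\eta_0$. In (A.1), take $\xi$ along the longest axis of $\Lambda$, with $|\Lambda\xi|=\min(1,\delta\eta_0)$. This gives a constant $c_0\in(0,1)$ such that $J\ge c_0$ for every density within $L^1$ distance $\frac14$ of $f$.

By Lemma 2, it suffices to prove

$$\limsup E\sum w_j\rho(|z_j|)\le1-c_0\tag{A.6}$$

for those of these densities that are bounded with bounded support. For such a density, $F_x(r)\le CV(r)$ for all $x$ and $r$. Pass to a subsequence along which each eigenvalue is either bounded or tends to infinity.

*Case 1: at most one eigenvalue tends to infinity.* Then $V(r)\le Cr^{d-1}V(1)$ for $r\le1$. Write $E_x$ for expectation given $X=x$. There is a function $\varepsilon(L)$, tending to zero as $L\to\infty$, such that

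$$E_x\big[K(z_1)1\{K(z_1)>L\}\big]\le\varepsilon(L)V(1).$$

For $d=1$ this holds because $K$ is bounded. For $d\ge2$, sum over dyadic shells and use $\sum_l2^{l(d-\alpha)}2^{-l(d-1)}<\infty$.

Put $\bar K(x)=E_xK(z_1)\ge k(1)F_x(1)$. By Lemma 4(b), $V(1)/\bar K(X)$ is bounded in probability. Given $X$, the average of the terms $K(z_j)1\{K(z_j)\le L\}$ has variance at most $L\bar K(X)/(n-1)$, which is $o_P(\bar K(X)^2)$.

It follows that the average of the $K(z_j)$ differs from its conditional mean by $o_P(\bar K(X))$. The same holds for the average of the $\rho(|z_j|)K(z_j)$. Hence $\sum w_j\rho(|z_j|)-v(X)/u(X)\to0$ in probability. Both terms are bounded, so Lemma 1 gives (A.6).

*Case 2: at least two eigenvalues tend to infinity.* Fix $\eta>0$. Since $V(r)\le\max(1,r)^dV(1)$, the sum of the $K(z_j)$ over $|z_j|>\eta$ has expectation at most $C_\eta nV(1)$.

For fixed $r<1$ and large $n$, $V(r)\ge r^{d-2}V(1)$. By Lemma 4(b), with probability at least $1-\varepsilon$, at least $c_\varepsilon nV(r)$ points have $|z_j|\le r$, where $c_\varepsilon$ does not depend on $r$. These points contribute at least a constant times $r^{\alpha-2}nV(1)$ to $\sum K(z_j)$.

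Since $\alpha<2$ and $r$ is arbitrary, the total weight on $|z_j|>\eta$ tends to zero in probability. Therefore $E\sum w_j\rho(|z_j|)\to\rho(0)=0$. ∎

### Proof of Theorem 1

*Location.* Fix $0<\delta<1$. A subsequence argument applied to Lemma 6 gives $M_0$ and $c>0$ such that, for large $n$,

$$E\operatorname{tr}G\le-c\quad\text{whenever }nV(1)\ge M_0\text{ and }\lambda_d\ge\delta.$$

Likewise Lemma 5 gives, for each $M\ge M_0$, a $c'>0$ such that, for large $n$,

$$E\,e^TGe\ge c'\quad\text{whenever }nV(1)\le M\text{ and }e\text{ is a unit eigenvector for }\lambda_1.$$

By Lemma 3, almost surely both bounds hold eventually for $G$ itself, with the constants halved. In each family, either bound keeps the slope away from zero. For the second bound, take $e$ to be a coordinate vector in the diagonal family, and sum over a basis in the scalar family.

So eventually every member of $\mathcal S_n(\varepsilon_n)$ has $nV(1)>M$ and $\lambda_d<\delta$, and then $V(1)=\det\Lambda$. This proves the first two limits.

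*Consistency.* The argument follows Devroye (1991). Consider the set where $\lambda_d\le\delta$ and $n\det\Lambda\ge M\ge1$. On it, $\int|f*K_\Lambda-f|$ tends to zero uniformly as $\delta\to0$.

Replace $K$ and $f$ by bounded densities of bounded support, each within $L^1$ distance $\varepsilon$. This changes $E\int|f_\Lambda-Ef_\Lambda|$ by at most $4\varepsilon$. After the replacement, that quantity is at most $C_\varepsilon M^{-1/2}$ by the Cauchy–Schwarz inequality.

One observation changes $\int|f_\Lambda-f|$ by at most $2/n$. All eigenvalues in the set lie in $[1/n,1]$. So the set has an $n^{-3}$-net of polynomial size, and passing to the net changes $K_\Lambda$ by $o(1)$ in $L^1$. McDiarmid's inequality on the net gives the third limit.

*Existence.* In this paragraph the constants may depend on the sample. Almost surely, any $d$ differences $X_i-X_j$ whose index pairs form a forest are linearly independent. So there is a $c>0$ such that, for any such forest and any unit vector $e$, one of the differences has $|e^T(X_i-X_j)|\ge c$.

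Take $e$ to be an eigenvector for $\lambda_1$. A graph with more than $2d$ nonisolated vertices contains a forest with $d$ edges. Hence all but $2d$ indices $i$ have $\min_j|z_{ij}|\ge c/\lambda_1$. Also, all indices have $\min_j|z_{ij}|\ge c/\lambda_d$.

By (A.3), $\log k(c/\lambda)\le C+\min\{\nu\log\lambda,(d+\alpha)\log\lambda\}$. Since $\det\Lambda\ge\lambda_1^{d-1}\lambda_d$, it follows that

$$n\hat R^{CV}(\Lambda)\le C-n|\log\lambda_1|-\{n-2d(d+\alpha)\}\log(\lambda_d/\lambda_1).$$

For $n>2d(d+\alpha)$, the criterion therefore attains its maximum in each family, at a stationary point. ∎

### Proof of Theorem 2

Order the data, and put

$$t_{ij}=|X_i-X_j|/\lambda,\qquad\Sigma_i=\sum_{j\ne i}e^{-t_{ij}},\qquad N_i=\sum_{j\ne i}t_{ij}e^{-t_{ij}}.$$

Suppose the derivative at $\lambda$ is nonnegative, that is, $n^{-1}\sum N_i/\Sigma_i\ge1$. Then $\lambda\le L$.

Here $K*K(x)/K(x)=(1+|x|)/2$. So Lemma 1, applied to the empirical distribution, reads $n^{-1}\sum N_i/(1+\Sigma_i)\le1-2J$. Subtraction gives

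$$2nJ\le\sum_i\frac{N_i}{\Sigma_i(1+\Sigma_i)}.\tag{A.7}$$

Let $A_i$ and $B_i$ be the parts of $\Sigma_i$ and $N_i$ with $j<i$. Put $m_i=B_i/A_i$, with $m_1=0$. Then

$$m_{i+1}=t_{i,i+1}+m_i-\frac{m_i}{1+A_i}.$$

Telescoping gives $\sum_im_i/(1+A_i)\le L/\lambda$. This bounds the contribution of the $B_i$ to the right side of (A.7). The terms with $j>i$ are treated in the same way, so $J\le L/(n\lambda)$.

At $\xi=1/L$, the empirical characteristic function has modulus at least $\cos\frac12>2^{-1/2}$. Hence (A.1) gives $J>(\lambda/L)^4/32$. The two bounds on $J$ imply $(\lambda/L)^5<32/n$. ∎

### Proof of Theorem 3

Put $\gamma=n\lambda^5$ and

$$T(\lambda)=n\lambda\frac{d\hat R^{CV}}{d\lambda}=\sum_i\Big(\sum_{j\ne i}w_{ij}t_{ij}-1\Big).$$

Let $r_i$ be the distance from $X_i$ to its nearest neighbor. Then $T\ge\sum r_i/\lambda-n$. So $T$ is positive for small $\lambda$, and by Theorem 2 it has a zero.

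For small $\varepsilon$, the number of $i$ with $r_i\le\varepsilon/n$ has mean at most $n/4$, and one observation changes it by at most 5. Hence almost surely $\sum r_i\ge\varepsilon/2$ for large $n$. In view of Theorem 2, it remains to consider $\lambda\ge c/n$ with $\gamma\le C$.

*Localization.* Replace the sample by a Poisson process $N$ of intensity $nf$. Call an event overwhelming if its complement has probability $O(n^{-p})$ for every $p$, uniformly in $\lambda$. Since $N$ has exactly $n$ points with probability at least $cn^{-1/2}$, an overwhelming event remains so for the original sample.

Let $\ell=\lceil\log^2n\rceil$. For a given $x$, let $t$ run over the values $(Y-x)/\lambda$, $Y\in N$, that lie in $[-\ell,\ell]$. With $\psi(t)=(|t|-1)e^{-|t|}$, put

$$\Sigma=\sum e^{-|t|},\qquad D=\sum\psi(t),\qquad Q=\sum e^{-|t|/2},\qquad s=D/\Sigma,\qquad t_*=\min|t|.$$

If there are no such values, put $s=\ell-1$ and $t_*=\ell$. Jensen's inequality gives $s\le2\log(Q/\Sigma)$ when $\Sigma>0$. Thus in all cases

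$$-1\le s\le2Q+2t_*.\tag{A.8}$$

Let $\tilde T$ be the sum of $s$ over the points of $N$, each term being computed without its own point. The points omitted by the truncation are the most distant ones, so $T\ge\tilde T$. In the integrals below, the truncation causes errors of order $n^Ce^{-\ell}$, which are dropped.

Put $\tau(x)=n\lambda f(x)$. As a function of $t$, $\tau(x+\lambda t)$ has a uniformly Lipschitz fourth root, and its second derivative is at most $C\sqrt{\tau(x+\lambda t)}$ in absolute value. By Taylor's theorem, for any exponentially decaying $\chi$ with $\int t\chi(t)\,dt=0$,

$$\int\chi(t)\,\tau(x+\lambda t)\,dt=\tau(x)\int\chi+O\big(1+\sqrt{\tau(x)}\big).\tag{A.9}$$

This applies to $e^{-|t|}$, $\psi$ and $\psi'$. The last two have integral zero. Put $\Delta=\Sigma-2\tau$. The formula for Poisson cumulants then gives, for each $p$,

$$E|D|^p+E|\Delta|^p\le C_p(1+\tau)^{p/2},\qquad EQ^2\le C(1+\tau)^2.\tag{A.10}$$

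*Concentration.* Let $\mathcal E$ be the event that $|N(U)-nF(U)|\le\ell(1+\sqrt{nF(U)})$ for every interval $U$. It is overwhelming, by Bernstein's inequality applied to intervals between the quantiles $F^{-1}(j/n)$.

Divide the line into cells $U_k$ of length $\lambda$. Let $\zeta_k$ be the contribution of $U_k$ to $\tilde T$, minus $(2\lambda)^{-1}\int_{U_k}D\,dx$. Since $\int\psi=0$, the $\zeta_k$ sum to $\tilde T$, up to the negligible truncation error.

On $\mathcal E$, every $|\zeta_k|\le\ell^8$ for large $n$. If $\tau\le\ell^6$ somewhere in the cell, this follows by counting the nearby points.

Otherwise $\tau$ varies by a bounded factor within distance $\ell\lambda$ of the cell. Integration by parts against $N-nF$, together with (A.9), bounds $|\Delta|$, $|D|$ and the variation of $D$ on the cell by $C\ell^2\sqrt\tau$. At a point of $N$ in the cell, the term of $\tilde T$ is therefore

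$$\frac{D+1}{\Sigma-1}=\frac D{2\tau}+O(\ell^4/\tau).$$

The cell contains $O(\tau)$ points. Another integration by parts gives

$$\zeta_k=\int_{U_k}\frac D{2\tau}\,d(N-nF)+O(\ell^4)=O(\ell^4).$$

Truncate the $\zeta_k$ at $\pm\ell^8$. This changes their means negligibly, since $|\zeta_k|\le2\ell N(\mathbb R)$. Only $O(1/\lambda)$ of them can be nonzero, and those in one residue class modulo $2\ell+2$ are independent. Hoeffding's inequality in each class shows that, overwhelmingly,

$$\lambda|\tilde T-E\tilde T|\le\ell^{11}\sqrt\lambda=o(1).\tag{A.11}$$

*The mean.* Mecke's formula (Last and Penrose, 2017, Theorem 4.1) gives $\lambda E\tilde T=\int\tau\,Es\,dx$.

First suppose $n\lambda\to\tau_0\in(0,\infty)$. For $x\in(a,b)$, $s$ converges in distribution to its untruncated version for a homogeneous Poisson process of intensity $\tau_0f(x)$. For that process, the integration by parts in Lemma 5, with constant density, gives $Es\ge\frac12E\sum w_j^2>0$. By Fatou's lemma, $\liminf\lambda E\tilde T>0$.

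Next suppose $n\lambda\to\infty$. Put $\Gamma=\tau Es-\frac12ED$, so that $\lambda E\tilde T=\int\Gamma\,dx+o(1)$. The function $\Gamma$ vanishes farther than $\ell\lambda$ from $[a,b]$. Where $\tau<1$, (A.8) and (A.10) give $-C\le\Gamma\le C+2\tau Et_*$. Where $\tau\ge1$, use the identity

$$s=\frac D{2\tau}-\frac{D\Delta}{4\tau^2}+\frac{s\Delta^2}{4\tau^2},\qquad\text{so that}\qquad\Gamma=-\frac{E(D\Delta)}{4\tau}+\frac{E(s\Delta^2)}{4\tau}.\tag{A.12}$$

The first term of $\Gamma$ is bounded. For each $x\in(a,b)$,

$$\operatorname{Cov}(D,\Delta)\sim-\tau/2,\qquad ED=n\lambda^3\{4f''+o(1)\},\qquad E\Delta=n\lambda^3\{2f''+o(1)\}.$$

So that term equals $\frac18-2\gamma(f'')^2/f+o(1)$.

In the second term, the event $\Sigma\ge\tau$ contributes $O(\tau^{-1/2})$. Its complement has probability $O(\tau^{-6})$ by (A.10). By (A.8), the complement contributes at least $-C\tau^{-5}$ and at most $C/\tau+2\tau E[t_*1\{\Sigma<\tau\}]$. Fatou's lemma now gives

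$$\lambda E\tilde T\ge\frac{b-a}8-2\gamma\Theta-o(1).\tag{A.13}$$

If $\gamma$ is bounded away from zero, the reverse inequality also holds, up to $o(1)$. Only the terms involving $t_*$ need attention. On $[a+\delta,b-\delta]$ they are $O(\ell\tau^{-5})$, which tends to zero. Over the rest of $[a,b]$, the integral of $\tau Et_*$ is the expected sum of $\min(r_i,\ell\lambda)$ over the points there. Bounding $r_i$ by the spacing to the next point inward shows that this is at most $2\delta+2\ell\lambda$. Now let $\delta\to0$.

*Conclusion.* When $\gamma$ is bounded away from zero, $\lambda(T-\tilde T)=o(1)$ on $\mathcal E$. Indeed, a point with $r_i\le\ell\lambda/2$ contributes $O(n\ell e^{-\ell/2})$ to $T-\tilde T$. Any other point contributes at most $4r_i/\lambda$, by the Jensen bound preceding (A.8) applied without truncation. For large $n$, such points lie within $\delta$ of $a$ or $b$, and their $r_i$ sum to at most $4\delta$.

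Put $\gamma^*=(b-a)/(16\Theta)$, and fix $\theta\in(0,1)$. Combine (A.11) with the estimates of the mean, using a subsequence argument for uniformity. This gives a $c_\theta>0$ such that, for each $\lambda$ in the range considered, overwhelmingly,

$$\lambda T\ge c_\theta\ \text{ if }\gamma\le(1-\theta)\gamma^*,\qquad\lambda T\le-c_\theta\ \text{ if }\gamma\ge(1+\theta)\gamma^*.$$

For the original sample, the derivative of $\lambda T$ is $O(n^3)$ on this range. A grid of mesh $n^{-4}$ and the Borel–Cantelli lemma therefore prove the first limit.

Finally, $\int|f*K_\lambda-f|\le C\lambda^2$. Also $E\int|f_\lambda-Ef_\lambda|\le C(n\lambda)^{-1/2}$, because $f$ has bounded support and $K$ has exponential tails. McDiarmid's inequality on the same grid adds only $O(n^{-1/2}\log n)$. This gives the rate $n^{-2/5}$. ∎
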